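# Reusing One Augmented Distribution across Service Levels in Robust Contextual Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-augmentation methods for Wasserstein distributionally robust contextual optimization perturb covariates against one fixed cost. We ask whether the augmentation can be done once and reused when the cost changes. Consider the newsvendor with unrestricted policies, an arbitrary nominal distribution and robustness radius $\rho$. For any $n$ service levels, we show that a single distribution within distance $\Lambda\rho$ of the nominal one serves them all: at each level, some policy that is optimal for this distribution has worst-case cost no larger than its training cost. The factor $\Lambda\in[n,2n)$ has a closed form and is optimal for every choice of levels. Serving all levels within a tolerance $\varepsilon$ takes distance $\Theta(\min\{D,\rho/\sqrt\varepsilon\})$ in the worst case, where $D$ is the diameter of the covariate space. These results depend on the kink of the cost. For differentiable convex costs, the factor is 1 in the quadratic and linear-exponential cases, and otherwise it is unbounded already for two levels.

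## 1. Introduction

In contextual optimization, a decision maker sees covariates $X$, takes a decision $f(X)$, and pays a cost that depends on an uncertain quantity $Y$. When only a nominal distribution $Q$ of $(X,Y)$ is available, distributionally robust optimization (DRO) proposes to solve
$$
\inf_f\ \sup_{P:\,W(P,Q)\le\rho}\ \mathbb E_P[c(f(X),Y)],\tag{1}
$$
where $W$ is a Wasserstein distance. Li, Liu and Zhang (2024) approach (1) with an algorithm called DA-SGD. It draws a point from $Q$, moves the covariates adversarially while keeping $Y$ fixed, and takes a gradient step. They observe that the perturbed points form an augmented distribution, and suggest studying it to understand the decision problem.

Ordinary augmented data sets are built once and used for many purposes. This one is tied to the cost that produced it. In their test problem, the newsvendor, the cost depends on a service level that changes with prices, and planners often compare several levels. This suggests a question: *how far from $Q$ must one augmented distribution be if it is to replace the Wasserstein ball at several service levels at once?*

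There are two difficulties. First, each level has its own worst-case distribution, and averaging these dilutes every one of them. It is not clear that any multiple of $\rho$ suffices, even for two levels. Second, a distribution can be hard without being useful for training. We want a policy fitted to it to be robust as well.

Our contributions are as follows.

- For finitely many service levels we find the exact worst-case budget, $\Lambda\rho$ (Theorem 1). It does not depend on the dimension, the diameter or the number of demand values. The resulting policies are robust and do not cross.
- For all service levels and tolerance $\varepsilon$, we determine the budget up to an absolute constant (Theorem 2).
- We classify the differentiable convex costs that allow reuse at a bounded multiple of $\rho$ (Theorem 3). The smoothed newsvendor cost of Li et al. is not among them.
- We give a variant of DA-SGD whose augmented distribution is, up to a vanishing error, as hard as the ball at each of the chosen levels (Proposition 1).

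Section 2 reviews related work, and Section 3 gives the definitions and the algorithm. Section 4 states the guarantees, Section 5 evaluates them on examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature Review

Duality for Wasserstein DRO is due to Mohajerin Esfahani and Kuhn (2018), Blanchet and Murthy (2019) and Gao and Kleywegt (2023). Sinha et al. (2018) and Volpi et al. (2018) train on adversarially perturbed samples, and Chen et al. (2026) analyze a streaming method. Each of these works fixes the cost.

For a single service level, Zhang, Yang and Gao (2024) solve the robust newsvendor over all policies and interpret the solution as a Lipschitz-regularized quantile. The case $n=1$ of Theorem 1 is the counterpart of their result when demand cannot be moved, and we claim no novelty for it. Zhang, Mao and Wang (2026) give explicit worst-case distributions for linear quantile regression. These depend on the quantile level.

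Distributions that are least favorable for many costs go back to Huber and Strassen (1973). For uncertainty sets generated by 2-alternating capacities, they find one pair that is least favorable at every testing threshold. Pydi and Jog (2022) connect such capacities with $\infty$-Wasserstein balls. For those balls and binary labels, Frank and Niles-Weed (2023) obtain an optimal attack that does not depend on the surrogate loss. Xie et al. (2021) compute least favorable pairs in 1-Wasserstein balls for a fixed weighting of the two errors.

Our problem differs in two ways. The outcome is real-valued, and the ball generally contains no common least favorable distribution, so the task is to find how much it must be enlarged. We know of no earlier bound on this enlargement for the newsvendor, even for two levels.

Several proof ideas are borrowed. Lemma 1 builds a Lipschitz version of a substitution function in the sense of Vovk (1998). Lemma 3 adjusts weights by a fixed point, as in Negishi (1960). The exponent in Theorem 2 comes from piecewise linear approximation of concave functions (Rote 1992), and its lower bound uses the continuous ranked probability score (Gneiting and Raftery 2007). No result of Li et al. is used in the proofs.

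## 3. A Framework for Reusable Augmentation

### 3.1. Preliminaries

Let $(\mathcal X,d)$ be a compact metric space of diameter $D>0$, and let $Q$ be any Borel probability measure on $\mathcal X\times[0,1]$. As in Li et al., only covariates may be moved:
$$
W(P,Q)=\min\{\mathbb E\,d(X,X'):\ (X,Y)\sim Q,\ (X',Y)\sim P\}.
$$
This is at most $D$ if $P$ and $Q$ have the same demand marginal, and is infinite otherwise. For $\rho>0$, the ball $\mathcal P_\rho=\{P:W(P,Q)\le\rho\}$ is convex and weakly compact. If a bounded function $\Psi(x,y)$ is $L$-Lipschitz in $x$ for almost every $y$, then
$$
|\mathbb E_P\Psi-\mathbb E_Q\Psi|\le L\,W(P,Q).\tag{2}
$$

Given a convex function $\psi$, the cost of ordering $z$ at level $\tau$ is
$$
c_\tau(z,y)=\psi(z-y)-\tau(z-y).
$$
Unless stated otherwise, $\psi(t)=t^+$. Then $c_\tau(z,y)=\tau(y-z)^++(1-\tau)(z-y)^+$ is the newsvendor cost with service level $\tau\in(0,1)$. We write $\bar\tau=\max\{\tau,1-\tau\}$ for its Lipschitz constant.

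A policy is any bounded Borel function $f:\mathcal X\to\mathbb R$. Define
$$
\begin{aligned}
C_\tau(f;P)&=\mathbb E_P[c_\tau(f(X),Y)], & B_\tau(P)&=\inf_f C_\tau(f;P),\\
C^\rho_\tau(f)&=\sup_{P\in\mathcal P_\rho}C_\tau(f;P), & V_\tau(\rho)&=\inf_f C_\tau^\rho(f).
\end{aligned}
$$
Thus $B_\tau(P)$ is the best cost attainable by training on $P$, and $V_\tau(\rho)$ is the value of (1).

By $L^1$ approximation, continuous policies suffice in $B_\tau(P)$. Hence $B_\tau(P)$ is jointly upper semicontinuous and is concave in each of $\tau$ and $P$. Sion's (1958) minimax theorem gives $V_\tau(\rho)=\max_{P\in\mathcal P_\rho}B_\tau(P)$ for every convex $\psi$. For the newsvendor, (2) gives
$$
C^\rho_\tau(f)\le C_\tau(f;Q)+\rho\,\bar\tau\,\mathrm{Lip}(f).\tag{3}
$$

**Definition 1 (Cover).** A distribution $P$ is an *$\varepsilon$-cover* of $\mathcal P_\rho$ for a set $\mathcal T$ of levels if
$$
B_\tau(P)\ge V_\tau(\rho)-\varepsilon\qquad\text{for all }\tau\in\mathcal T.
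$$
It is a *certifying* $\varepsilon$-cover if there are policies $f_\tau$ with
$$
\max\{C_\tau(f_\tau;P),\ C^\rho_\tau(f_\tau)\}\le B_\tau(P)+\varepsilon\qquad\text{for all }\tau\in\mathcal T.
$$
When $\varepsilon=0$ we call the cover *exact*.

A cover is one stress scenario that is as hard as the whole ball at every level. The certifying property is stronger. It says that a policy optimal for $P$ is robust, with its training cost as the guarantee. As in any zero-sum game, this concerns a suitable minimizer and need not hold for every minimizer.

We prove upper bounds for certifying covers and lower bounds for all covers.

### 3.2. A Multi-level Augmentation Algorithm

Suppose that $\mathcal X$ has $M$ points, with minimum distance $d_0$. Fix levels $\tau_1,\dots,\tau_n$, and suppose that the single-level values $v_i=V_{\tau_i}(\rho)$ have been computed.

The algorithm keeps weights $\mu$ in the probability simplex $\Sigma$ and scaled policies $\zeta_i=\mu_if_i$. Let
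$$
\mathcal W=\{(\mu,\zeta):\mu\in\Sigma,\ 0\le\zeta_i(x)\le\mu_i\},\qquad
G(\mu,\zeta;x,y)=\sum_{i=1}^n\big[c_{\tau_i}(\zeta_i(x),\mu_iy)-\mu_iv_i\big].
$$
The scaling makes $G$ jointly convex in $w=(\mu,\zeta)$.

**Algorithm 1.** Input a budget $R\le D$. Set $\alpha=\sqrt{2(M+1)/(5nT)}$, $\beta=1/(D^2\sqrt T)$ and $\gamma_1=0$, and choose $w_1\in\mathcal W$. For $t=1,\dots,T$:

1. Draw $(x_t,y_t)$ from $Q$.
2. Choose $\hat x_t\in\arg\max_{x}\{G(w_t;x,y_t)-\gamma_t d(x_t,x)\}$.
3. Set $w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t-\alpha g_t)$, where $g_t\in\partial_wG(w_t;\hat x_t,y_t)$.
4. Set $\gamma_{t+1}=\big(\gamma_t+\beta[d(x_t,\hat x_t)-R]\big)^+$.

Return the empirical distribution $\hat P_T$ of the points $(\hat x_t,y_t)$.

The main change from DA-SGD is the weight vector, which directs the perturbation toward levels that are not yet hard enough. The next section determines the budget $R$.

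## 4. Performance Guarantee

### 4.1. Finitely Many Service Levels

Let $0=\tau_0<\tau_1<\dots<\tau_n<\tau_{n+1}=1$, with gaps $p_k=\tau_{k+1}-\tau_k$. Define
$$
\lambda_i=\frac1{\max\{1/2,\ p_{i-1},\ p_i\}},\qquad
\Lambda=\sum_{i=1}^n\bar\tau_i\lambda_i.\tag{4}
$$
Each term of the sum lies in $[1,2)$.

The key lemma says that if a weighted sum of costs is bounded by a function that varies slowly with the covariates, then each policy can be made to vary slowly. For $\mu\in\Sigma$ write $L(z,y)=\sum_i\mu_ic_{\tau_i}(z_i,y)$. Call policies *ordered* if $0\le f_1\le\dots\le f_n\le1$.

**Lemma 1 (Lipschitz Splitting).** *Let all $\mu_i>0$. Let $\phi:\mathcal X\times[0,1]\to\mathbb R$ be continuous and $\gamma$-Lipschitz in $x$, and suppose that $L(f(x),y)\le\phi(x,y)$ for some $f:\mathcal X\to\mathbb R^n$. Then there are ordered policies $g$ with*
$$
L(g(x),y)\le\phi(x,y),\qquad \mu_i\,\mathrm{Lip}(g_i)\le\lambda_i\gamma\quad(i=1,\dots,n).
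$$

**Theorem 1 (Exact Budget).** *Fix levels $\tau_1<\dots<\tau_n$.*

*(i) For every $\mathcal X$, $Q$ and $\rho$, there is an exact certifying cover $P$ with $W(P,Q)\le\Lambda\rho$. Its policies can be taken Lipschitz and ordered.*

*(ii) Let $\mathcal X=[0,D]$. For every sufficiently small $\rho$, there is a $Q$ for which every exact cover satisfies $W(P,Q)\ge\Lambda\rho$.*

For the policies in (i), we obtain at all $n$ levels
$$
V_{\tau_i}(\rho)\le C^\rho_{\tau_i}(f_i)\le C_{\tau_i}(f_i;P)=B_{\tau_i}(P)\le V_{\tau_i}(\Lambda\rho).
$$
By (ii), the ball itself need not contain a cover once $n\ge2$. The two parts also show that certification adds nothing to the worst-case budget.

**Remark 1.** For $n=1$ we have $\Lambda=1$, and the proof gives
$$
V_\tau(\rho)=\min_f\{C_\tau(f;Q)+\rho\bar\tau\,\mathrm{Lip}(f)\}.
$$
Real Lipschitz functions extend with the same constant. For an empirical $Q$, restricting $\mathcal X$ to the observed covariates therefore leaves $V_\tau(\rho)$ unchanged, and Algorithm 1 applies.

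**Proposition 1 (Algorithm Convergence).** *Run Algorithm 1 with $R=\min\{D,\Lambda\rho\}$. Then*
$$
\frac1T\sum_{t=1}^T d(x_t,\hat x_t)\le R+\frac{D^2}{d_0\sqrt T}+\frac DT .
$$
*With probability at least $1-q$, the distribution $\hat P_T$ is an $\varepsilon_T$-cover for $\tau_1,\dots,\tau_n$, where*
$$
\varepsilon_T=\frac{\sqrt{10n(M+1)}+1/2+\sqrt{\log(1/q)/2}}{\sqrt T}.
$$

### 4.2. All Service Levels

Now suppose that the level is unknown when the data are augmented. Applying Theorem 1 on a uniform grid of mesh $\varepsilon$ takes a budget of order $\rho/\varepsilon$. Choosing the grid together with the distribution does better.

**Theorem 2 (Budget for All Levels).** *Let $\mathcal T=(0,1)$ and $\rho>0$.*

*(i) For every $\mathcal X$, $Q$ and $\varepsilon\in(0,1)$, there is a certifying $\varepsilon$-cover with*
$$
W(P,Q)\le\min\{D,\ 2\rho/\sqrt\varepsilon\}.
$$
*Its policies are Lipschitz in $x$ and nondecreasing in $\tau$.*

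*(ii) For $\mathcal X=[0,D]$ and $0<\varepsilon\le1/128$, there is a $Q$ for which every $\varepsilon$-cover satisfies*
$$
W(P,Q)\ge\tfrac1{256}\min\{D,\ 2\rho/\sqrt\varepsilon\}.
$$

Some tolerance is necessary. However small $\rho$ is, taking $\varepsilon$ small in (ii) gives a $Q$ whose exact covers all lie at distance at least $D/256$.

### 4.3. Smooth Costs

Gradient methods often replace the kink of the newsvendor cost by a smooth arc. Let $\psi$ now be any differentiable convex function that is not affine. Call $\tau$ *admissible* if it lies in the interior of the range of $\psi'$.

**Theorem 3 (Dichotomy).**

*(i) If $\psi'$ is affine, or $\psi'(t)=a_0+a_1e^{\omega t}$, then for every $\mathcal X$, $Q$ and $\rho$ the ball $\mathcal P_\rho$ contains an exact cover for all admissible levels.*

*(ii) In every other case the factor is unbounded. For each $K$ there are two admissible levels such that, for all sufficiently small $\rho$, some $Q$ on $[0,D]\times[0,1]$ has no exact cover in $\mathcal P_{K\rho}$.*

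The costs in (i) are the quadratic and linear-exponential costs (Zellner 1986). For them, changing the level only shifts the order and changes the cost by a positive affine map.

Part (ii) includes every differentiable smoothing of $t^+$ with slopes in $[0,1]$. In particular, the finite factor in Theorem 1 does not follow from convexity alone.

## 5. Numerical Examples

The numbers in this section come from closed forms. No simulation was run.

### 5.1. Values of the Factor

| Service levels | $\Lambda$ |
|---|---|
| 0.1, 0.9 | 2.25 |
| 0.9, 0.95 | 2.9 |
| 0.25, 0.75 | 3 |
| 0.25, 0.5, 0.75 | 4 |
| 0.8, 0.9, 0.95 | 4.7 |
| 0.1, 0.2, …, 0.9 | 13 |

For two levels, (4) always gives $\Lambda\le3$.

### 5.2. The Effect of Smoothing

The smoothing used by Li et al. has $\psi'(t)=\min\{1,(1/2+t/(2\delta))^+\}$. Take $\delta\le1/4$ and $\mathcal X=[0,D]$. Let $Y$ be uniform on $\{0,1/2,1\}$, and let $X=D\,\mathbf 1\{Y=1/2\}$.

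For $0<\sigma<1/2$, consider the levels $\tau_\pm=1/2\pm\sigma/3$. The best constant orders are $1/2\pm2\delta\sigma$. The derivatives of the cost at these orders, for the three demands, are
$$
u_\pm=(1/2\mp\sigma/3,\ \ \pm2\sigma/3,\ \ -1/2\mp\sigma/3).
$$
Moving a mass of at most $4\sigma/9$ with demand $1$ to $X=D$ makes $\mathbb E[u_+\mid X]=0$. Doing so with demand $0$ instead makes $\mathbb E[u_-\mid X]=0$. At radius $\rho=4\sigma D/9$, the constant order is therefore robustly optimal at each level.

An exact cover must satisfy both conditional identities. Since $u_+$ and $u_-$ span the mean-zero vectors, this forces $X$ and $Y$ to be independent, which costs at least $D/3$. The factor is thus at least $1/(2(\tau_+-\tau_-))$. For the levels $0.495$ and $0.505$ it is at least $50$ for every $\delta\in(0,1/4]$, against $2.02$ without smoothing.

This obstruction concerns exact covers. Smoothing raises the cost by between $0$ and $\delta/4$, so the cover in Theorem 1 remains a $\delta/4$-cover for the smoothed cost.

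## 6. Conclusions

One augmented distribution can replace a Wasserstein ball at several newsvendor service levels. The worst-case budget is exactly $\Lambda\rho$ for finitely many levels, and of order $\min\{D,\rho/\sqrt\varepsilon\}$ for all levels. Among differentiable costs, a bounded factor occurs only in two special families.

Three questions remain. Algorithm 1 produces covers, but our certifying covers come from a fixed point theorem, and we do not know how to compute them efficiently. The sharp constant in Theorem 2 is unknown. Finally, the results concern unrestricted policies and movement of covariates only, so parametric policies and movable demand need a separate analysis.

## Appendix A. Proofs for Section 4.1

### A.1. Proof of Lemma 1

**Step 1: a retraction.** Let $s_0<\dots<s_n$, and let $p$ be any positive probability vector indexed by $0,\dots,n$. Call $b\in\mathbb R^{n+1}$ *convex* if the slopes $(b_i-b_{i-1})/(s_i-s_{i-1})$ are nondecreasing. Let $\mathcal K$ be the set of convex vectors with $\langle p,b\rangle\le0$.

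We claim that there is a map $A:\mathcal K\to\mathcal K$ such that $A(b)\ge b$, $\langle p,A(b)\rangle=0$, and each $A_i-A_{i-1}$ is $\lambda_i$-Lipschitz for the maximum norm. We use induction on $n$.

If all $p_k\le1/2$, then all $\lambda_i=2$, and $A(b)=b-\langle p,b\rangle\mathbf 1$ works.

Otherwise $p_k>1/2$ for exactly one $k$. The differences involving coordinate $k$ then have $\lambda_i=1/p_k$, and the others have $\lambda_i=2$. Let $\tilde A(b)$ agree with $b$ except for
$$
\tilde A_k(b)=-\frac1{p_k}\sum_{j\ne k}p_jb_j\ \ge\ b_k .
$$
This coordinate is $(1-p_k)/p_k$-Lipschitz, so $\tilde A$ has all the required properties except possibly convexity. If $k\in\{0,n\}$, raising coordinate $k$ preserves convexity, and we are done. This also settles $n=1$.

Suppose $0<k<n$, and write $s_k=(1-t)s_{k-1}+ts_{k+1}$. Obtain $b'$ by deleting coordinate $k$ from $b$. Obtain $p'$ by deleting $p_k$ and setting
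$$
p'_{k-1}=p_{k-1}+(1-t)p_k,\qquad p'_{k+1}=p_{k+1}+tp_k .
$$
Then
$$
\langle p',b'\rangle=p_k\big[(1-t)b_{k-1}+tb_{k+1}-\tilde A_k(b)\big].
$$

Where $\langle p',b'\rangle\ge0$, the value $\tilde A_k(b)$ lies between $b_k$ and the chord through its neighbors. So $\tilde A(b)$ is convex, and we set $A=\tilde A$.

Where $\langle p',b'\rangle\le0$, apply the map $A'$ given by induction to $b'$, and restore coordinate $k$ by linear interpolation. The resulting vector $A(b)$ is convex, dominates $b$, and satisfies $\langle p,A\rangle=\langle p',A'\rangle=0$. Moreover,
$$
A_k-A_{k-1}=t(A'_{k+1}-A'_{k-1}),\qquad A_{k+1}-A_k=(1-t)(A'_{k+1}-A'_{k-1}).
$$
These have Lipschitz constants at most $t/p'_{k+1}\le1/p_k$ and $(1-t)/p'_{k-1}\le1/p_k$. All other differences are 2-Lipschitz.

If $\langle p',b'\rangle=0$, then $A'(b')=b'$, so the two definitions agree. Since $\mathcal K$ is convex, the Lipschitz bounds extend across this hyperplane. This proves the claim.

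**Step 2: the policies.** Now let $p$ be the gaps between the levels. For $k=0,\dots,n$ put
$$
s_k=\sum_{i\le k}\mu_i-\sum_{i}\mu_i(1-\tau_i),\qquad
a_k(z)=\sum_{i\le k}\mu_iz_i-\sum_i\mu_i(1-\tau_i)z_i .
$$
Since $c_\tau(z,y)=(y-z)^+-(1-\tau)(y-z)$, we have
$$
L(z,y)\ge\max_k\{s_ky-a_k(z)\},
$$
with equality when $z_1\le\dots\le z_n$. Since $\sum_{k\ge i}p_k=1-\tau_i$, we also have $\langle p,a(z)\rangle=0$.

Define $b_k(x)=\max_{y\in[0,1]}\{s_ky-\phi(x,y)\}$. The vector $b(x)$ is convex, and each coordinate is $\gamma$-Lipschitz in $x$. The hypothesis gives $b(x)\le a(f(x))$, so $b(x)\in\mathcal K$. Set
$$
g_i(x)=\frac{A_i(b(x))-A_{i-1}(b(x))}{\mu_i}.
$$
These functions are nondecreasing in $i$ and satisfy the required Lipschitz bounds. The vectors $a(g(x))$ and $A(b(x))$ have the same increments and both have $p$-mean zero, so they are equal. Hence
$$
L(g(x),y)=\max_k\{s_ky-A_k(b(x))\}\le\max_k\{s_ky-b_k(x)\}\le\phi(x,y).
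$$
Clipping each $g_i$ to $[0,1]$ preserves all these conclusions. ∎

### A.2. Saddle Points with Lipschitz Policies

Fix $R>0$ and constants $\hat\lambda_i\ge\lambda_i$. Abbreviate $L(f(X),Y)$ to $L(f)$. For positive $\mu\in\Sigma$, let $\mathcal S(\mu,\tau)$ consist of the triples $(f,\gamma,P)$ with $f$ ordered, $\gamma\in[0,1/R]$, $P\in\mathcal P_R$, $\mu_i\mathrm{Lip}(f_i)\le\hat\lambda_i\gamma$ for all $i$, and
$$
\max\Big\{\sup_{P'\in\mathcal P_R}\mathbb E_{P'}L(f),\ \ \mathbb E_QL(f)+\gamma R\Big\}\le\sum_i\mu_iB_{\tau_i}(P).\tag{5}
$$

**Lemma 2.** *The set $\mathcal S(\mu,\tau)$ is nonempty and convex. Its graph is closed for uniform convergence of $f$ and weak convergence of $P$.*

*Proof.* The left side of (5) is continuous, and is convex in $(f,\gamma)$. The right side is jointly upper semicontinuous, and is concave in $P$. The Lipschitz constraints are closed, and are convex in $(f,\gamma)$. It remains to prove nonemptiness.

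Let $\pi$ range over the compact convex set of laws of $(X,X',Y)$ with $(X,Y)\sim Q$. For continuous $f$ and $\gamma\ge0$, consider
$$
\mathbb E_\pi[L(f(X'),Y)-\gamma d(X,X')]+\gamma R .
$$
This is continuous, linear in $\pi$, and convex in $(f,\gamma)$. Sion's theorem allows us to exchange the maximum and the infimum. Choosing a maximizing $X'$ measurably, we get
$$
v:=\max_{P\in\mathcal P_R}\sum_i\mu_iB_{\tau_i}(P)=\inf_{f,\gamma}\{\gamma R+\mathbb E_Q\phi_{f,\gamma}\},
$$
where $\phi_{f,\gamma}(x,y)=\max_{x'}\{L(f(x'),y)-\gamma d(x,x')\}$.

The function $\phi_{f,\gamma}$ satisfies the hypotheses of Lemma 1. The resulting policies $g$ obey
$$
L(g(x'),y)\le\phi_{f,\gamma}(x',y)\le\phi_{f,\gamma}(x,y)+\gamma d(x,x'),
$$
so $\phi_{g,\gamma}\le\phi_{f,\gamma}$. We may therefore choose a minimizing sequence that is ordered and satisfies the Lipschitz constraints.

Since $v\le1$ and $\phi_{f,\gamma}\ge0$, this sequence has $\limsup\gamma\le1/R$. By the Arzelà–Ascoli theorem, a subsequence converges to a minimizer $(f,\gamma)$. Now $L(f)\le\phi_{f,\gamma}$ and (2) show that both terms on the left of (5) are at most $v$. Take any $P$ attaining $v$. ∎

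### A.3. Balancing the Levels

Inequality (5) controls only a weighted sum over the levels. The next lemma chooses the weights so that each level is controlled separately. It also lets the levels depend on the solution, as Theorem 2 will require.

**Lemma 3.** *Let $\mathcal L$ be a nonempty compact convex set of level vectors $0<\tau_1<\dots<\tau_n<1$, on which $\lambda_i\le\hat\lambda_i$. Let $\rho_i>0$ and $R=\sum_i\hat\lambda_i\rho_i$. Let $H(f,P)\in\mathcal L$ depend continuously on ordered continuous policies $f$ and on $P\in\mathcal P_R$. Then there are ordered $f$ and $P\in\mathcal P_R$ such that, with $\tau=H(f,P)$,*
$$
C_{\tau_i}(f_i;Q)+\rho_i\,\mathrm{Lip}(f_i)\ \le\ C_{\tau_i}(f_i;P)=B_{\tau_i}(P)\qquad(i=1,\dots,n).\tag{6}
$$

*Proof.* We use Glicksberg's (1952) theorem: a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself, with closed graph and nonempty convex values, has a fixed point.

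Fix $0<\eta<1/n$. Let $\Sigma_\eta=\{\mu\in\Sigma:\min_i\mu_i\ge\eta\}$, and let $\mathcal F_\eta$ be the ordered policies with $\mathrm{Lip}(f_i)\le\hat\lambda_i/(\eta R)$. The set
$$
\Omega=\mathcal F_\eta\times[0,1/R]\times\mathcal P_R\times\Sigma_\eta\times\mathcal L
$$
is compact and convex. On it, define the continuous functions
$$
e_i=C_{\tau_i}(f_i;Q)-C_{\tau_i}(f_i;P)+\rho_i\hat\lambda_i\gamma/\mu_i\ \ge\ -1 .
$$
By Lemma 2, the correspondence
$$
(f,\gamma,P,\mu,\tau)\ \mapsto\ \mathcal S(\mu,\tau)\times\arg\max_{\mu'\in\Sigma_\eta}\langle\mu',e\rangle\times\{H(f,P)\}
$$
has a fixed point.

At that point, (5) gives $\sum_i\mu_iC_{\tau_i}(f_i;P)\le\sum_i\mu_iB_{\tau_i}(P)$. All weights are positive, so every $f_i$ is optimal under $P$. The second term of (5) then gives
$$
\langle\mu,e\rangle=\mathbb E_QL(f)+\gamma R-\mathbb E_PL(f)\le0 .
$$
On the other hand, $\mu$ maximizes $\langle\cdot,e\rangle$ over $\Sigma_\eta$, so
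$$
\langle\mu,e\rangle=(1-n\eta)\max_ie_i+\eta\sum_ie_i\ge(1-n\eta)\max_ie_i-n\eta .
$$
Thus $e_i\le n\eta/(1-n\eta)$ for all $i$. Since $\mathrm{Lip}(f_i)\le\hat\lambda_i\gamma/\mu_i$, the inequality in (6) holds up to this error.

In particular, the Lipschitz constants stay bounded as $\eta\to0$. Take a subsequence along which $(f,P,\tau)$ converges. The inequality in (6) passes to the limit because $\mathrm{Lip}$ is lower semicontinuous. The equality passes to the limit because $B$ is upper semicontinuous. Finally, $\tau=H(f,P)$ by continuity. ∎

### A.4. A Lower Bound for General Costs

**Lemma 4.** *Let $\psi$ be convex, $\mathcal X=[0,D]$ and $z_1,\dots,z_n\in\mathbb R$. Set*
$$
\tau_i=\int_0^1\psi'(z_i-y)\,dy,\qquad u_i(y)=\psi'(z_i-y)-\tau_i .
$$
*Suppose the $u_i$ are linearly independent in $L^\infty[0,1]$, and let $r_i$ be the distance in that space from $u_i$ to the span of the others. Let $\bar u_i$ be the average of $u_i$ over some nondegenerate interval $J_i\subset[0,1]$. Then for all sufficiently small $\rho$ there is a $Q$ for which every exact cover for $\tau_1,\dots,\tau_n$ satisfies*
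$$
W(P,Q)\ge\rho\sum_i|\bar u_i|/r_i .
$$

*Proof.* Put $h=D/n$ and $x_j=jh$. Let $u_1^*,\dots,u_n^*$ be the basis of $\mathrm{span}\{u_j\}$ with $\int u_i^*u_j=\mathbf 1\{i=j\}$. These functions are bounded and have mean zero. Define
$$
Q=\frac1{n+1}\sum_{j=0}^n\delta_{x_j}\otimes dy+\frac\rho h\sum_{i=1}^n\bar u_i(\delta_{x_i}-\delta_{x_{i-1}})\otimes u_i^*(y)\,dy,
$$
$$
P_i=Q-\frac\rho h(\delta_{x_i}-\delta_{x_{i-1}})\otimes\mathrm{Unif}(J_i).
$$
For small $\rho$, these are probability measures with uniform demand. We obtain $P_i$ from $Q$ by moving mass $\rho/h$ a distance $h$, so $P_i\in\mathcal P_\rho$.

By construction, $\mathbb E_{P_i}[u_i(Y)\mid X]=0$. By convexity, the constant policy $z_i$ is optimal under $P_i$ at level $\tau_i$. Therefore $V_{\tau_i}(\rho)\ge\int_0^1c_{\tau_i}(z_i,y)\,dy$.

Let $P$ be an exact cover at finite distance from $Q$. Its demand is uniform, so the last inequality shows that $z_i$ is also optimal under $P$. The function $\psi$ is differentiable outside a countable set, and $Y$ has no atoms. Differentiating along $z_i+t\chi(X)$ therefore gives
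$$
\mathbb E_P[u_i(Y)\chi(X)]=0\qquad\text{for all }i\text{ and all bounded Borel }\chi.\tag{7}
$$

Choose $w_i\in\mathrm{span}\{u_j\}$ with $\|w_i\|_\infty=1$ whose coefficient on $u_i$ is $\pm1/r_i$, with the sign of $\bar u_i$. Let $\chi_i(x)$ be the length of $[0,x]\cap[x_{i-1},x_i]$. Then
$$
\Psi(x,y)=\sum_i\chi_i(x)w_i(y)
$$
is 1-Lipschitz in $x$ for almost every $y$. By (7), $\mathbb E_P\Psi=0$. From the definition of $Q$,
$$
\mathbb E_Q\Psi=\rho\sum_i\bar u_i\int w_iu_i^*=\rho\sum_i|\bar u_i|/r_i .
$$
Apply (2). ∎

### A.5. Proof of Theorem 1

(i) Apply Lemma 3 with $\mathcal L=\{\tau\}$, $\hat\lambda_i=\lambda_i$ and $\rho_i=\bar\tau_i\rho$. Then $R=\Lambda\rho$, and (3) and (6) give the claim.

(ii) Apply Lemma 4 with $z_i=\tau_i$, so that $u_i(y)=\mathbf 1\{y<\tau_i\}-\tau_i$. One of the intervals $[0,\tau_i]$ and $[\tau_i,1]$ gives $|\bar u_i|=\bar\tau_i$.

The span of the $u_j$ consists of the mean-zero step functions on $n+1$ consecutive intervals of lengths $p_0,\dots,p_n$. The coefficient of $u_i$ is the downward jump at $\tau_i$. To prove $1/r_i\ge\lambda_i$, it suffices to find such a function with values in $[-1,1]$ and a jump of size $\lambda_i$ at $\tau_i$.

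- If $p_{i-1},p_i\le1/2$, use the value $-1$ on interval $i-1$ and $1$ on interval $i$. On any remaining intervals use $(p_{i-1}-p_i)/(1-p_{i-1}-p_i)$, which lies in $[-1,1]$. The jump has size 2.
- If $p_k>1/2$ for some $k\in\{i-1,i\}$, use $(1-p_k)/p_k$ on interval $k$ and $-1$ elsewhere. The jump has size $1/p_k$.

Lemma 4 now gives $W(P,Q)\ge\Lambda\rho$. ∎

### A.6. Proof of Proposition 1

Write $d_t=d(x_t,\hat x_t)$. For fixed $w=(\mu,\zeta)$, the values of $G$ lie in $[-\langle\mu,v\rangle,\,1-\langle\mu,v\rangle]$. Hence $d_t=0$ whenever $\gamma_t>1/d_0$, and so $\gamma_t\le1/d_0+\beta D$ for all $t$. Summing $\beta(d_t-R)\le\gamma_{t+1}-\gamma_t$ proves the displacement bound.

Let $P\in\mathcal P_R$ be the cover from Theorem 1, and put $Z_t=G(w_t;\hat x_t,y_t)-\gamma_td_t$. Using an optimal coupling of $Q$ and $P$,
$$
\mathbb E[Z_t\mid\text{past}]\ge\mathbb E_PG(w_t;X,Y)-\gamma_tR\ge-\gamma_tR .
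$$
The last step uses $B_{\tau_i}(P)\ge v_i$. Given the past, $Z_t$ lies in an interval of length 1. By the Azuma–Hoeffding inequality, with probability at least $1-q$,
$$
\sum_t(Z_t+\gamma_tR)\ge-\sqrt{T\log(1/q)/2}.
$$
Summing $\gamma_{t+1}^2\le\gamma_t^2+2\beta\gamma_t(d_t-R)+\beta^2D^2$ gives $\sum_t\gamma_t(d_t-R)\ge-\sqrt T/2$. Adding the two bounds,
$$
\sum_tG(w_t;\hat x_t,y_t)\ge-\sqrt{T\log(1/q)/2}-\sqrt T/2 .
$$

The squared diameter of $\mathcal W$ is at most $2(M+1)$, and $\|g_t\|^2\le5n$. The regret bound for projected subgradient descent (Zinkevich 2003) gives
$$
\sum_tG(w_t;\hat x_t,y_t)\le\min_{w\in\mathcal W}\sum_tG(w;\hat x_t,y_t)+\sqrt{10n(M+1)T}.
$$
The minimum equals $T\min_i\{B_{\tau_i}(\hat P_T)-v_i\}$, which completes the proof. ∎

## Appendix B. Proofs for Section 4.2

### B.1. Proof of Theorem 2(i)

Let $N=\lceil\varepsilon^{-1/2}\rceil$ and $n=N-1$. Take $\rho_i=\rho$ and $\hat\lambda_i=2$, so that $R=2n\rho\le2\rho/\sqrt\varepsilon$.

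Given ordered $f$ and $P\in\mathcal P_R$, put $f_0=0$, $f_N=1$, and
$$
\Delta_k=\tfrac12\mathbb E_P[f_{k+1}-f_k]+\tfrac12\mathbb E_Q[f_{k+1}-f_k]\qquad(k=0,\dots,n).
$$
These numbers are nonnegative and sum to 1. Let $H(f,P)$ be the level vector with gaps
$$
p_k=\frac1{S(\Delta_k+1/N)},\qquad S=\sum_{j=0}^n\frac1{\Delta_j+1/N}.
$$
We have $S\le N^2$, and $S\ge N^2/2$ by Cauchy–Schwarz. Hence
$$
p_k\ge\frac1{2N^2},\qquad p_k\Delta_k\le\frac2{N^2}.
$$
Apply Lemma 3 with $\mathcal L$ the set of level vectors whose gaps are at least $1/(2N^2)$. Relation (6) also holds at the endpoints $\tau_0=0$ and $\tau_N=1$, where every term is zero.

For $\tau=(1-t)\tau_k+t\tau_{k+1}$ with $t\in[0,1]$, define $f_\tau=(1-t)f_k+tf_{k+1}$. These policies are nondecreasing in $\tau$. Convexity in the order and the identity $c_\tau-c_{\tau'}=(\tau-\tau')(y-z)$ give
$$
c_\tau(f_\tau,y)\le(1-t)c_{\tau_k}(f_k,y)+t\,c_{\tau_{k+1}}(f_{k+1},y)+t(1-t)p_k(f_{k+1}-f_k).
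$$
Under either $P$ or $Q$, the last term has expectation at most $p_k\Delta_k/2\le\varepsilon$.

By (3), (6) and the convexity of $\mathrm{Lip}$, both $C_\tau(f_\tau;P)$ and $C^\rho_\tau(f_\tau)$ are at most
$$
(1-t)B_{\tau_k}(P)+tB_{\tau_{k+1}}(P)+\varepsilon\le B_\tau(P)+\varepsilon .
$$
The last step uses concavity in $\tau$. Finally, $W(P,Q)$ is finite, so it is also at most $D$. ∎

### B.2. Proof of Theorem 2(ii)

**The instance.** Let $m=\lfloor(128\varepsilon)^{-1/2}\rfloor\ge1$ and $a=\min\{D,48m\rho\}$. Since $m\ge\frac12(128\varepsilon)^{-1/2}$, we have $a\ge\min\{D,2\rho/\sqrt\varepsilon\}$.

Put $\xi(x)=\min\{x/a,1\}$. Under $Q$, let $X$ be uniform on $[0,a]$, and let $Y\in\{0,1/m,\dots,1\}$ have the conditional distribution function
$$
F_j(x)=Q(Y\le j/m\mid X=x)=\begin{cases}(j+\xi(x))/m,&j\text{ even},\\(j+1-\xi(x))/m,&j\text{ odd},\end{cases}\qquad0\le j<m .
$$
This is nondecreasing in $j$ because $F_j\in[j/m,(j+1)/m]$.

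Let $P$ have the same demand marginal as $Q$ and conditional distribution function $F_j^P$. Ordering the conditional $\tau$-quantile gives
$$
B_\tau(P)=\frac1m\sum_j\mathbb E_P\min\{(1-\tau)F_j^P,\ \tau(1-F_j^P)\}
=k_\tau-\frac1{2m}\sum_j\mathbb E_P|F_j^P-\tau|,\tag{8}
$$
where $k_\tau$ depends only on the demand marginal.

**Half of the levels can each be made harder.** Suppose $\tau=F_j(at)$ for some $j$ and some $t\in[1/4,3/4]$. Such levels form a set of Lebesgue measure $1/2$.

For $0<u<1/4$, pair the points $a(t-u)$ and $a(t+u)$. At one of them $F_j=\tau+u/m$, and demand $j/m$ has conditional probability at least $u/m$. At the other $F_j=\tau-u/m$, and demand $(j+1)/m$ has conditional probability at least $u/m$. Exchange conditional mass $u/m$ of these two demands between the two points.

The exchange preserves both marginals, makes $F_j=\tau$ on the whole window, and changes no other $F_i$. It costs
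$$
\int_0^{1/4}2\cdot\frac um\cdot2au\,du=\frac a{48m}\le\rho .
$$
By (8), it raises $B_\tau$ by $1/(32m^2)$. At all other levels $V_\tau(\rho)\ge B_\tau(Q)$, so
$$
\int_0^1V_\tau(\rho)\,d\tau\ge\int_0^1B_\tau(Q)\,d\tau+\frac1{64m^2}.\tag{9}
$$

**One distribution cannot do so cheaply.** The policy $q_\tau(x)=\frac1m\#\{j:F_j(x)<\tau\}$ is optimal under $Q$. Direct integration gives, for $y$ on the grid,
$$
\Psi(x,y):=\int_0^1c_\tau(q_\tau(x),y)\,d\tau=\frac1{2m}\sum_j\big(F_j(x)-\mathbf 1\{y\le j/m\}\big)^2 .
$$
This function is constant in $x$ for $x\ge a$. For $x<a$,
$$
\partial_x\Psi=\frac1{am^2}\sum_j(-1)^j\big(F_j(x)-\mathbf 1\{y\le j/m\}\big).
$$
The alternating sum of a nondecreasing sequence in $[0,1]$ lies in $[-1,1]$. Hence $\Psi$ is $2/(am^2)$-Lipschitz in $x$, and (2) yields
$$
\int_0^1B_\tau(P)\,d\tau\le\mathbb E_P\Psi\le\int_0^1B_\tau(Q)\,d\tau+\frac{2W(P,Q)}{am^2}.
$$
If $P$ is an $\varepsilon$-cover, comparison with (9) gives
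$$
W(P,Q)\ge a\Big(\frac1{128}-\frac{m^2\varepsilon}2\Big)\ge\frac a{256}.\qquad∎
$$

## Appendix C. Proof for Section 4.3

### C.1. Proof of Theorem 3

(i) Let $\psi'(t_\tau)=\tau$, and put $r=t-t_\tau$. Up to an additive constant, $\psi(t)-\tau t$ is a positive multiple of $r^2$ in the first case and of $e^{\omega r}-\omega r$ in the second. Shifting a policy by $t_\tau$ leaves the class of policies unchanged. All the functions $B_\tau$ are therefore increasing affine transforms of one function of $P$. A maximizer of that function over $\mathcal P_\rho$ attains $V_\tau(\rho)$ at every admissible level.

(ii) Write $g=\psi'$, which is continuous and nondecreasing. Define
$$
\tau(z)=\int_0^1g(z-y)\,dy,\qquad u_z(y)=g(z-y)-\tau(z).
$$
The map $z\mapsto u_z$ is continuous into $C[0,1]$. The set
$$
Z=\{z:u_z\ne0\}=\{z:g(z)>g(z-1)\}
$$
is open and nonempty. On it, $\tau(z)$ is admissible and $\tau'(z)>0$. There are two cases.

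*Case 1: some $z_0\in Z$ is a limit of points $z_k$ for which $u_{z_k}$ is not a multiple of $u_{z_0}$.*

Fix an interval on which $u_{z_0}$ has nonzero average $\bar u$. For large $k$, apply Lemma 4 to $z_0$ and $z_k$. For all small $\rho$, it gives a $Q$ whose exact covers satisfy
$$
W(P,Q)\ge\frac{|\bar u|}{\|u_{z_0}-u_{z_k}\|_\infty}\,\rho .
$$
The factor tends to infinity with $k$, which is the conclusion of (ii).

*Case 2: there is no such point.*

Then the line spanned by $u_z$ is locally constant on $Z$. On a component $I$ of $Z$, we can write
$$
g(z-y)=b(z)u(y)+\tau(z)\qquad(z\in I,\ y\in[0,1]),\tag{10}
$$
where $u$ is nonconstant and $b$ never vanishes.

Integrate (10) against smooth functions of $y$ with compact support in $(0,1)$. The left side becomes a smooth function of $z$. A test function with $\int\chi=0$ and $\int\chi u=1$ shows that $b$ is smooth. One with $\int\chi=1$ then shows that $\tau$ is smooth. By (10), $g$ is smooth on $I-[0,1]$, and hence $u$ is smooth.

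Differentiating (10) in $y$ gives $g'(z-y)=-b(z)u'(y)$. Applying $\partial_z+\partial_y$ to this identity gives
$$
b'(z)u'(y)+b(z)u''(y)=0 .
$$
Since $u'\not\equiv0$, the ratio $b'/b$ is a constant $\omega$, and $u''=-\omega u'$. Thus $b(z)$ is a nonzero multiple of $e^{\omega z}$, and $g'(t)$ is a nonzero multiple of $e^{\omega t}$ on $I-[0,1]$.

At a finite endpoint of $I$, continuity would force $u_z\to0$, which contradicts the form of $b$. So $I=\mathbb R$. Therefore $\psi'$ is affine when $\omega=0$, and equals $a_0+a_1e^{\omega t}$ otherwise. These are the cases excluded in (ii). ∎
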